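# On uniform k-partition problems in matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the classification of the 32 uniform k-partition problems of Dell'Olmo, Hansen, Pallottino and Storchi extends when the columns of a matrix are replaced by k disjoint bases of a matroid. Twenty-three problems are polynomial for every matroid given by an independence oracle. The other nine, five of which are polynomial for matrices, are strongly NP-hard for spanning trees of a multigraph when k is part of the input. The delicate case is the maximization of the sum of the ranges, where the rule used for matrices can fail. We describe all its failures: two disjoint sets of k elements can be spread simultaneously over the k bases unless one of two explicit obstructions is present, and this can be decided in polynomial time.

**Key words:** Partition, matroid, spanning trees, equitability, complexity.

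## 1 Introduction

Let M be a matroid of rank m whose ground set E is the union of k disjoint bases, and let every element have a weight. A *k-partition* is a partition of E into k bases. If M is a direct sum of m parallel classes, a k-partition amounts to permuting the entries within each row of an m × k matrix. If M is graphic, it is a decomposition of a multigraph into spanning trees.

For matrices, Dell'Olmo, Hansen, Pallottino and Storchi [6] considered 32 ways of optimizing the uniformity of a k-partition and gave polynomial algorithms for 28 of them. These algorithms group, spread or sort elements, and they rest on exchange arguments. We ask which of the results follow from the matroid exchange property alone.

Kawase, Kimura, Makino and Sumita [9] classified, for matroids, the objectives built from minimum, maximum and sum. In particular, they proved that minimizing the sum of the maxima is strongly NP-hard for graphic matroids. They did not consider the 14 problems of [6] that involve a range. We complete the classification.

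The main step concerns the maximum sum of ranges. In [6] it is attained by giving every column one of the k heaviest and one of the k lightest elements. In a matroid this is a question of *equitability* for two sets. Akrami, Liu, Raj and Végh [1] proved that two disjoint sets can be distributed over the bases so that the shares differ by at most one for the first set and at most two for the second. They noted that K₄ prevents an exact result. Weighted versions of equitability appear in [3, 10].

The exact question is a case of partitioning two matroids into common bases. Such a partition exists when both matroids are strongly base orderable and each is a union of k disjoint bases [5]. In general the problem is intractable [4], even for a graphic matroid and a partition matroid [8]. We solve the exact question for two sets of size k in an arbitrary matroid. Besides a parity obstruction that generalizes K₄, there is exactly one other kind. The outcome resembles the obstacle theorem for splitting off edges under partition constraints [2], although we do not use that theorem.

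Section 2 gives the notation and the classification. Section 3 treats the problems that need only standard tools, and Section 4 the sum of the ranges. Section 5 contains the hardness proofs.

## 2 Notation and problem definition

Throughout, k ≥ 2, n = mk, the weights w are rational, and M is given by an independence oracle. The *inner measures* of a base B_j are its minimum weight l_j, its maximum weight u_j, its range δ_j = u_j − l_j and its total weight σ_j. The *global measures* L, U, Δ and Σ are the minimum, maximum, range and sum of the k inner measures. For instance, max(δ, L) asks to maximize the smallest range. We keep the numbering of the technical report [6].

**Theorem 1:** Problems P1–P23 are solvable in polynomial time for every matroid given by an independence oracle. With k part of the input, problems P24–P32 are strongly NP-hard for graphic matroids.

The hard problems are printed in bold in Tables 1 and 2. An asterisk marks those that are polynomial for matrices.

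Table 1: maximization problems

| max | L | U | Δ | Σ |
|---|---|---|---|---|
| l | P4 | P9 | P10 | **P26**\* |
| u | P17 | P2 | P13 | P18 |
| δ | **P24**\* | P7 | P16 | P23 |
| σ | **P31** | P8 | P14 | P6 |

Table 2: minimization problems

| min | L | U | Δ | Σ |
|---|---|---|---|---|
| l | P3 | P20 | P22 | P21 |
| u | P12 | P1 | P19 | **P25**\* |
| δ | P15 | **P27**\* | **P32** | **P28**\* |
| σ | P11 | **P30** | **P29** | P5 |

We write r for rank, cl for closure, and r_X(A) = r(X∪A) − r(X). "Modulo X" means in the contraction M/X, and a ∼_X b means that a and b are parallel non-loops there. In that case X *collapses* {a, b}.

The *slack* λ(X) = k·r(X) − |X| is nonnegative and submodular. Sets of slack zero are *tight*. Intersections of tight sets are tight, and each base of a k-partition meets a tight set A in a base of A.

We use four standard facts (see [11, Chapters 39–42]).

- **(F1)** For disjoint bases B, B′ and x ∈ B, there is a *partner* y ∈ B′ such that B − x + y and B′ − y + x are bases.
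- **(F2)** Given k matroids on a set R, with rank functions r_j, one can partition R into sets independent in the respective matroids if and only if Σ_j r_j(X) ≥ |X| for all X ⊆ R. Such a partition can be found in polynomial time, even one that optimizes a sum of linear functions of the parts.
- **(F3)** Let B be a base, and let x, x′ ∈ B and y, y′ ∉ B be distinct. If B − x′ + y and B − x + y′ are bases and B − x + y is not, then B − x − x′ + y + y′ is a base.
- **(F4)** If X ⊆ Y, then r_Y ≤ r_X. If also r_Y(A) = r_X(A), then r_X and r_Y agree on all subsets of A.

## 3 The "easy" problems

The objectives of P1–P6 are constant.

Problems P8, P11 and P14 amount to optimizing σ₁ or σ₁ − σ₂, which is covered by (F2).

Problems P7, P9, P10, P12, P13, P15 and P16 amount to optimizing a function of l₁, u₁, l₂, u₂. We enumerate the O(n⁴) choices of a lightest and a heaviest element for B₁ and B₂. For each of these two bases we contract the chosen elements and forbid all weights outside the chosen interval. Then we apply (F2).

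Any set S of k elements can be *spread*, that is, distributed with one element in each base. Indeed, if one base has two elements of S and another has none, (F1) increases the number of bases meeting S. Spreading the k heaviest elements makes all the sorted maxima as large as possible, which solves P17–P19. Spreading the k lightest solves P20–P22.

The cases of this section that involve no range are already in [9].

## 4 Spreading two sets on k bases

This section deals with the problem

- P23: max(δ, Σ).

Let S and T be disjoint sets of k elements each. We say that (S, T) *can be spread* if a single k-partition spreads both sets. The elements of V = S∪T are *terminals*, and R = E∖V.

### 4.1 The two obstructions

A set F ⊆ R is a *divider* if, modulo F, the set V has no loops and consists of exactly two parallel classes, the *sides* of F.

A *parity obstruction* consists of two dividers F and G such that:

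- any s ∈ S and t ∈ T lie on a common side of exactly one of F and G;
- λ(F) + λ(G) = k;
- λ(F) ≢ k − |C| (mod 2), where C is a side of F.

A *star obstruction* has a centre s ∈ S with the following property. For every t ∈ T, some divider F has a side T′ + s with t ∈ T′ ⊆ T and λ(F) = k − |T′|. The same structure with S and T exchanged is also a star obstruction.

**Theorem 2:** (S, T) can be spread if and only if there is neither a parity obstruction nor a star obstruction. In polynomial time one can find a k-partition that spreads both sets, or decide that none exists.

**Example 1.** In K₄ take k = 2, S = {12, 34} and T = {13, 24}. The sets {14} and {23} form a parity obstruction. Give weight 1 to S, −1 to T and 0 to the other edges. The rule of [6] predicts the value 4 for P23, but the optimum is 3. Adding copies of the stars at vertices 2 and 3, with each new edge in the same set as its original, gives an instance with k = 4 that has a parity obstruction and no star obstruction.

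**Example 2.** Let k ≥ 3, and let e₀, …, e_k be a basis of a vector space. Let S consist of k − 1 copies of e₀ and the vector s = e₀ + ⋯ + e_k. Let T consist of the vectors t_i = e₀ + e_i, and let R consist of k − 1 copies of each e_i, for 1 ≤ i ≤ k. A k-partition is formed by

- {s, e₁, …, e_k},
- {e₀, t₁, t₂, e₃, …, e_k},
- {e₀, e₁, …, e_k} − e_i + t_i, for 3 ≤ i ≤ k.

Deleting the copies of e_i from R leaves a divider of slack k − 1 with side {s, t_i}. So s is the centre of a star obstruction. Every divider has slack at least k − 1, so there is no parity obstruction.

### 4.2 Allocations

An *allocation* Z = (Z₁, …, Z_k) is a partition of V. It is *feasible* if some k-partition has Z_j ⊆ B_j for all j. For X ⊆ R put

$$h_Z(X)=\sum_j r(X\cup Z_j)-|X|-|V|=\lambda(X)+\sum_j r_X(Z_j)-|V|.$$

This function is submodular. By (F2), Z is feasible if and only if h_Z ≥ 0.

Let Z be feasible and realized by B₁, …, B_k. Call X *saturated* if h_Z(X) = 0, or equivalently if (X∩B_j)∪Z_j spans X for every j. Saturated sets are closed under union and intersection, and each function r(X∪Z_j) is modular on them. For X saturated and z ∈ Z_j,

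$$z\notin \mathrm{cl}(X\cup(Z_j-z))\iff X\subseteq \mathrm{cl}(B_j-z).\tag{1}$$

View a k-tuple Y of subsets of V as a subset of V × {1, …, k}. The function min_{X⊆R}(Σ_j r(X∪Y_j) − |X|) vanishes at the empty set, is monotone and submodular, and increases by at most one per element. It is therefore the rank function of a matroid 𝒩. Taking X = R shows that its rank is at most |V|, so an allocation is feasible exactly when it is a base of 𝒩. The formula and (1) give, for z ∈ Z_i, y ∉ Z_j and i ≠ j:

**(2)** If Z − (z, i) + (y, j) is not a base of 𝒩, then some saturated X satisfies X ⊆ cl(B_i − z) and y ∈ cl(X∪Z_j).

These remarks hold for any set of terminals.

**Lemma 1:** For each t ∈ T one can find, in polynomial time, a k-partition that spreads S and has at most one element of T − t in each base.

**Proof:** Use S∪(T − t) as the set of terminals. Start from a feasible allocation Z that spreads S. Perform feasible moves of one or two elements of T − t as long as they increase the number of parts meeting T − t.

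Suppose that at the end Z₁ contains two elements a, b of T − t. Then there are two singleton parts Z₂ = {s₂} and Z₃ = {s₃}. Any partner of a or b in B₂ must be s₂. Hence a ∉ cl(B₂ − s₂) and s₂ ∉ cl(B₁ − b).

We claim that Z − (b, 1) + (a, 2) is a base of 𝒩. Otherwise (2) gives a saturated X ⊆ cl(B₁ − b) with a ∈ cl(X + s₂). Since s₂ ∉ cl(X + a), we get a ∈ cl(X). By (1), X ⊆ cl(B₂ − s₂), a contradiction.

Likewise Z − (a, 1) + (b, 3) is a base, whereas Z − (a, 1) + (a, 2) is not. By (F3) we can move a to Z₂ and b to Z₃, which is a further improvement. □

### 4.3 Critical pairings

In Sections 4.3 and 4.4 we assume that (S, T) cannot be spread.

A *pairing* μ is an allocation into pairs p_j = {s_j, t_j} with s_j ∈ S and t_j ∈ T. A set X *violates* μ if h_μ(X) < 0. *Switching* p₁ and p₂ replaces them by {s₁, t₂} and {s₂, t₁}.

Put Q = p₁∪p₂. For q ∈ Q, let Z^q arise from μ by replacing p₁ and p₂ with Z₁ = Q − q and Z₂ = {q}. We call {p₁, p₂} a *square* of μ if some Z^q is feasible, and we call μ *critical* if it has a square. Lemma 1 provides a critical pairing. Switching a square gives a square of the new pairing.

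**Lemma 2:** Let {p₁, p₂} be a square of μ.

(a) All four allocations Z^q are feasible.

(b) If X violates μ, then h_μ(X) = −1, X is saturated for each Z^q, and X collapses p₁ and p₂ into different parallel classes.

**Proof:** By symmetry, assume that Z = Z^{s₂} is feasible. A partner of t₁ or t₂ in B₂ must be s₂, since otherwise μ or its switch would be feasible. So Z^{t₁} and Z^{t₂} are feasible. Repeating the argument from Z^{t₁} gives Z^{s₁}.

For (b) we have

$$h_\mu(X)=h_Z(X)+[r_X(p_2)-r_X(s_2)]-[r_X(p_1+t_2)-r_X(p_1)].\tag{3}$$

A negative value forces h_μ(X) = −1, h_Z(X) = 0, t₂ ∈ cl(X + s₂) and t₂ ∉ cl(X∪p₁). The other assertions follow by varying q. □

By submodularity, the sets violating a critical pairing μ are closed under union and intersection. Let F = F_μ be the largest one. A pair of μ is *short* for F if F collapses it, and *long* otherwise. Let 𝒫 be the set of short pairs.

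**Lemma 3:** Let μ be critical.

(a) Any two short pairs in different classes modulo F form a square. Hence every set violating μ collapses all short pairs.

(b) If p is long and Q is the union of a square, then r_F(p) = r_F(Q∪p) = 2.

**Proof:** Let {p₁, p₂} be a square, and let p be a third pair with t₂ ∉ cl(F∪p). We claim that {p₂, p} is a square. It suffices to show that in Z^{s₂} the element t₂ can be moved to the part p.

If it cannot, (2) gives a saturated Y ⊆ cl(B₁ − t₂) with t₂ ∈ cl(Y∪p). By (1), also F ⊆ cl(B₁ − t₂). Then F∪Y violates μ by (3). So Y ⊆ F, which contradicts the choice of p.

By the claim and Lemma 2, a long pair spans both p₁ and p₂ modulo F. This is (b). The claim also lets us replace p₁ by any short pair outside the class of p₂. Since a complete multipartite graph is connected, (a) follows. □

In particular, no terminal is a loop modulo F, and

$$\lambda(F)=|\mathcal P|-1.\tag{4}$$

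For X ⊆ F, let N(X) be the set of short pairs that X does not collapse. Call X ⊆ F *neutral* if h_μ(X) = 0.

**Lemma 4:** Let X and Y be neutral, with N(X)∩N(Y) ≠ ∅.

(a) X∩Y is neutral and N(X∩Y) = N(X)∪N(Y). Moreover, either N(X∪Y) = N(X)∩N(Y), or X∪Y violates μ and |N(X)∩N(Y)| = 1.

(b) If J is neutral and both X∪J and Y∪J violate μ, then N(J) contains at most one pair of N(X)∪N(Y).

**Proof:** Put d₀ = r(X) + r(Y) − r(X∪Y) − r(X∩Y), and for each pair p of μ put

$$d(p)=d_0+r_X(p)+r_Y(p)-r_{X\cup Y}(p)-r_{X\cap Y}(p).$$

These numbers are nonnegative by submodularity, and Σ_p d(p) = −h_μ(X∪Y) − h_μ(X∩Y). By Lemma 3(a), h_μ(X∩Y) ≥ 0. A pair p ∈ N(X)∩N(Y) has d(p) = d₀ + 1 if X∪Y collapses it, and d(p) = d₀ otherwise.

If X∪Y violates μ, it collapses all such pairs and the sum is at most 1, so there is only one such pair. Otherwise the sum is 0, and none of them is collapsed. In both cases d₀ = 0 and h_μ(X∩Y) = 0. Now d(p) ≥ 0 shows that a pair collapsed by both X and Y is collapsed by X∩Y. This proves (a).

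For (b), the set (X∩Y)∪J = (X∪J)∩(Y∪J) violates μ. If N(X∩Y) meets N(J), apply (a) to X∩Y and J. □

### 4.4 The structure of a square

Fix a square {p₁, p₂} of μ, and let μ′ be the switched pairing. We associate with the square the sets

$$G=F_{\mu'},\qquad I=F\cap G,\qquad K=F\cup G.$$

Its *cluster* consists of p₁, p₂ and the pairs that are long for G.

**Lemma 5:**

(a) Q lies in one parallel class modulo K, and K ⊆ cl(B₂ − s₂) for any realization of Z^{s₂}. The set I is neutral.

(b) Every pair p ≠ p₁, p₂ satisfies r_F(p) + r_G(p) = r_I(p) + r_K(p). If p is long for G, then it is short for F and lies in the class of Q modulo K.

(c) The cluster is contained in N(I). A set X with I ⊆ X ⊆ F collapses either all or none of its pairs.

(d) If p₃ is long for G, then for some i ∈ {1, 2} it lies in the class of p_i modulo F, and s₃ ∼_G s_i and t₃ ∼_G t_i.

**Proof:** (a) The sets F and G are saturated for Z = Z^{s₂}, and by (1) they lie in cl(B₂ − s₂). So s₂ is not a loop modulo K, and the four collapsed pairs join Q into one class. Modularity of r(X + s₂) gives

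$$r(F)+r(G)=r(I)+r(K).\tag{5}$$

Hence r_F(Z_j) + r_G(Z_j) = r_I(Z_j) + r_K(Z_j) for all j. In particular r_I(Q − s₂) = 3, and symmetrically r_I(Q − s₁) = 3. Thus p₁, p₂ ∈ N(I), and h_μ(I) = 0 by (3).

(b) The identity has just been proved. If p is long for G, then p and Q span each other modulo G, so r_K(p) = r_K(Q∪p) = 1. The identity forces r_F(p) = 1 and r_I(p) = 2, and the assertion follows.

(c) The inclusion was obtained in the proofs of (a) and (b). The union A of the cluster has r_G(A) = 2 and r_K(A) = 1. Submodularity and (5) give r_I(A) ≤ r_F(A) + 1. So r_X(A) equals r_I(A) or r_F(A), and (F4) applies.

(d) By symmetry, suppose that p₃ is outside the class of p₂ modulo F. Then {p₂, p₃} is a square. Let ν be its switched pairing, and let G′ and I′ be its sets.

Modulo any superset of K, the six elements of Q∪p₃ are all parallel or all loops. So h_ν = h_Z on such sets, and h_ν(K) = 0 ≤ h_ν(K∪G′). By submodularity K∩G′ violates ν, so it collapses {s₂, t₃} and {s₃, t₂}.

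Put X = I∪I′, so that K∩G′ ⊆ G∪X. Both N(I) and N(I′) contain p₂ and p₃, and Lemma 4(a) gives r_X(p₂) = 2. By submodularity and (5),

$$\begin{aligned} r(G\cup X\cup p_2)&\ge r(K\cup p_2)+r(X\cup p_2)-r(F\cup p_2)\\ &=r(G)+r(X)-r(I)+2\ \ge\ r(G\cup X)+2.\end{aligned}$$

Thus Q∪p₃ has rank 2 modulo both G and G∪X. By (F4), s₃ ∼_G t₂ ∼_G s₁ and t₃ ∼_G s₂ ∼_G t₁. If p₃ were also outside the class of p₁, the same argument would give s₃ ∼_G s₂, which is impossible. □

**Lemma 6:** If μ is critical, then F_μ is a divider.

**Proof:** By Lemma 5(d), with μ and μ′ exchanged, the elements of every long pair lie in the two classes of a square. It remains to exclude short pairs p₁, p₂, p₃ in three different classes.

Let G_i and I_i belong to the square formed by the two pairs other than p_i. By Lemma 5(d), p_i is short for G_i. By Lemma 5(b), if p_i ∈ N(I_i) then F∪G_i spans p_i. Up to symmetry there are three cases.

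*Case 1: p₁ ∈ N(I₁) and p₃ ∉ N(I₃).* Both N(I₁) and N(I₃) contain p₁ and p₂. By Lemma 4(a), I₁∪I₃ collapses p₃ but not p₂. This contradicts Lemma 5(c) for I₁.

*Case 2: p_i ∉ N(I_i) for all i.* The set I₁∪I₃ collapses p₃, and hence p₂ by Lemma 5(c). By Lemma 4(a) it violates μ. So does I₂∪I₃. This contradicts Lemma 4(b) with J = I₃.

*Case 3: p_i ∈ N(I_i) for all i.* Consider the submodular function

$$b(X)=3r(X)+\sum_{j\ge4}r(X\cup p_j)-|X|-2k+6.$$

If an allocation Z has Z_j = p_j for j ≥ 4, then b(X) = h_Z(X) + 6 − Σ_{j≤3} r_X(Z_j). Taking Z feasible shows that b ≥ 0, so b is subadditive. It also shows that b ≥ 6 on sets spanning p₁∪p₂∪p₃. Taking Z to be μ and its switches gives b(F) = b(G_i) = 2 and b(I_i) = 0.

The set W = F∪G₁∪G₂ spans p₁ and p₂. It also spans p₃, which is parallel to p₂ modulo F∪G₁. Hence

$$6\le b(W)\le b(F)+b(G_1)+b(G_2)-b(G_1\cap G_2).$$

So b(W) = 6 and b(G₁∩G₂) = 0. By symmetry b(G₁∩G₃) = b(G₂∩G₃) = 0, and subadditivity gives b(W∩G₃) = 0.

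On the other hand, let ν be the switch with F_ν = G₃. On supersets of W we have h_ν = b − 6, so h_ν(W) = 0 ≤ h_ν(W∪G₃). Thus W∩G₃ violates ν and collapses all its short pairs. This gives b(W∩G₃) = 2, a contradiction. □

A short pair is *lone* if no other short pair lies on its side of F.

**Lemma 7:** Let {p₁, p₂} be a square of μ.

(a) If G₀ violates μ′, then F∪G₀∪V is tight.

(b) The cluster equals N(I). If X is neutral and |N(X)∩N(I)| = 1, then X∪I violates μ. Two clusters of μ that share two pairs coincide.

(c) If the cluster is not 𝒫, then p₁ or p₂ is lone.

**Proof:** (a) The set G₀ joins the two sides of F, and F∪G₀ ⊆ K spans no terminal. So V is one parallel class modulo F∪G₀. For Z = Z^{s₂} it follows that λ(F∪G₀∪V) = h_Z(F∪G₀) = 0.

(b) A pair p that is short for both F and G has r_K(p) = 1, and so r_I(p) = 1 by Lemma 5(b). This identifies N(I). If |N(X)∩N(I)| = 1, then X∪I collapses some pair of the cluster, hence all of them, and Lemma 4(a) shows that it violates μ. If two clusters N(I) and N(I′) share two pairs, then N(I∪I′) = N(I)∩N(I′) by Lemma 4(a). By Lemma 5(c), this set contains both clusters.

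(c) Write N = N(I). Part (b) and Lemma 4(b) give the following rule.

(∗) If X and Y are neutral, N(X)∩N(Y) ≠ ∅, and each of N(X) and N(Y) meets N in a single pair, then it is the same pair.

Take p ∈ 𝒫∖N, say on the side of p₁. Suppose that p′ ≠ p₂ is a short pair on the side of p₂. Let X, Y and Y′ be the sets I of the squares {p, p₂}, {p, p′} and {p′, p₁}, respectively.

We have N(X)∩N = {p₂} and |N(Y)∩N| ≤ 1. By (∗), p′ ∉ N, and therefore N(Y′)∩N = {p₁}. If N(Y) meets N, then (∗) says that the common pair is both p₂ and p₁. Otherwise Y∩Y′ is neutral, and N(Y∩Y′) contains p and meets N only in p₁. This contradicts (∗) for X and Y∩Y′. □

### 4.5 Proof of Theorem 2

*An obstruction prevents spreading.* A divider F collapses at most λ(F) pairs of a feasible pairing μ, because h_μ(F) ≥ 0.

In a parity obstruction, F collapses a pairs and G collapses k − a pairs, where a ≡ k − |C| (mod 2). Feasibility would force a = λ(F), which has the wrong parity. In a star obstruction, let t be paired with the centre. The corresponding divider collapses k − |T′| + 1 pairs, one more than its slack.

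*If spreading is impossible, there is an obstruction.* Take a critical pairing μ with a square {p₁, p₂}.

Suppose first that its cluster is 𝒫. Then every other pair is long for exactly one of F and G. Apply Lemma 5(d) to μ and to μ′. Each s ∈ S is parallel, modulo both dividers, to one and the same element of {s₁, s₂}, and similarly for T. So any s and t share a side of exactly one divider. The two pairings have k + 2 short pairs in total, and (4) gives λ(F) + λ(G) = k. Finally λ(F) + 1 = |𝒫| ≡ k − |C| (mod 2). This is a parity obstruction.

Suppose now that the cluster is not 𝒫. By Lemma 7(c) we may assume that p₂ is lone. The squares of μ are then the sets {p, p₂} with p ∈ 𝒫 − p₂. By Lemma 7(b), their clusters partition 𝒫 − p₂ into at least two parts.

For each square, therefore, some third pair is short both before and after the switch. By Lemma 7(c), exactly one of the two switched pairs is lone in the new pairing. It contains exactly one of s₂ and t₂, which we call the *centre* of the square.

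*All squares have the same centre.* Otherwise there are p₁ and p₃ in different clusters such that {p₁, p₂} has centre s₂ and {p₃, p₂} has centre t₂. Let μ′, G, I and μ″, G′, I′ belong to these two squares.

In μ′ the lone pair {s₂, t₁} forms a square with the short pair p₃. In μ″ the lone pair {s₃, t₂} forms a square with the short pair p₁. Both switches lead to the same pairing ν, which contains {s₁, t₂}, {s₂, t₃} and {s₃, t₁}. Let H = F_ν.

By Lemma 4(a), X = I∩I′ = F∩G∩G′ is neutral for μ and collapses none of p₁, p₂, p₃. So h_ν(X) ≤ 0. The set X∩H ⊆ F does not collapse {s₁, t₂}, which belongs to a square of ν, so h_ν(X∩H) ≥ 0. Hence X∪H violates ν, that is, X ⊆ H.

Next consider the two clusters of μ′ that belong to G∩F and G∩H. Both contain {s₂, t₁}, and only the second contains p₃. By Lemma 7(b), G₀ = (G∩F)∪(G∩H) violates μ′. By Lemma 7(a), the three sets

$$F\cup G_0\cup V,\qquad G\cup H\cup V,\qquad G'\cup H\cup V$$

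are tight. Their intersection is a tight set A with V ⊆ A ⊆ X∪H∪V = H∪V. Some k-partition has a base with only one terminal, and this base meets A in a base of A. So r_H(V) ≤ 1, contrary to Lemma 2(b).

*The common centre is the centre of a star obstruction.* Say that it is s₂, and consider any square {p₁, p₂}. A pair that is long for G lies on the side of p₁ for F, because p₂ is lone. By Lemma 5(d), the side of G containing s₂ therefore consists of s₂, t₁ and the T-elements of the pairs long for G. Symmetrically, the side of F containing s₂ consists of s₂, t₂ and the T-elements of the pairs long for F.

Each such side has the form T′ + s₂, and the corresponding pairing has |T′| − 1 long pairs. By (4) the divider has slack k − |T′|. As p₁ ranges over 𝒫 − p₂, these sides cover T.

*The algorithm.* The argument uses the infeasibility of few pairings. When applied to a critical pairing, Lemmas 2–4 use it only for pairings at most one switch away, Lemma 5 for those at most two switches away, and Lemmas 6 and 7 for those at most three away. Above, we applied these lemmas to μ and its single switches, and Lemma 2 to ν.

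So we first run Lemma 1. If the result does not spread T, it has the form Z^{s₂} for a pairing μ. We then test by (F2) the O(k⁸) pairings within four switches of μ. If none is feasible, the argument above produces an obstruction, and (S, T) cannot be spread. □

### 4.6 The maximum sum of ranges

**Lemma 8:** If (S, T) cannot be spread, then (S, T − t + e) can be spread for all t ∈ T and e ∈ R.

**Proof:** Suppose that neither can be spread. Take the partition of Lemma 1. Let B₂ be the base missing T − t, and let s₂ be its element of S. Then t, e ∉ B₂; say t ∈ B₁. The partner of t in B₂ must be s₂. Hence t ∉ cl(B₂ − s₂) and s₂ ∉ cl(B₁ − t).

For the terminals V′ = V − t + e, the same partition realizes the allocation Z^{s₂} of a square. Lemmas 5(a) and 7(a) give a set K ⊆ cl(B₂ − s₂) such that K∪V′ is tight. This tight set contains s₂ and avoids t. So B₁ − t spans s₂, a contradiction. □

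**Theorem 3:** Let m ≥ 2, order the elements so that w₁ ≥ ⋯ ≥ w_n, and let S and T be the first k and the last k of them. If (S, T) can be spread, the optimum of P23 is w(S) − w(T). Otherwise it is

$$w(S)-w(T)-\min\{w_k-w_{k+1},\ w_{n-k}-w_{n-k+1}\}.$$

An optimal k-partition can be found in polynomial time.

**Proof:** The optimum is the maximum of w(S′) − w(T′) over the pairs of disjoint k-sets (S′, T′) that can be spread. This settles the first case.

In the second case R ≠ ∅, since the dividers F and G of a square differ. So m ≥ 3. Every pair other than (S, T) has value at most the displayed number. By Lemma 8 and its symmetric version, we may replace the lightest element of S, or the heaviest element of T, by its neighbour in R. One of these choices attains the bound, and Theorem 2 finds the partition. □

For m = 1 all ranges are zero. The polynomial part of Theorem 1 is now proved.

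## 5 NP-completeness results

Matrices are graphic instances, so P29–P31 are strongly NP-hard by [6, Theorems 5 and 7]. In the constructions below, a *bundle* is a set of parallel edges, and all weights are polynomially bounded integers.

### 5.1 Spreading k pairs on k trees

We begin with the problems

- P24: max(δ, L),
- P32: min(δ, Δ).

The reduction uses the two pairings of Example 1 as a binary choice.

**Theorem 4:** P24 and P32 are strongly NP-hard for graphic matroids. For P32 this holds even for deciding whether the optimum is zero.

**Proof:** We reduce from 3-Dimensional Matching [7]. An instance has τ triples in A₁ × A₂ × A₃, where the three sets are disjoint and of size q. We may assume that each element x lies in deg(x) ≥ 1 triples. Put k = 2τ.

The vertices are the 3q elements and two centres o and o′. Join o to each element of A₁∪A₂ by a bundle of k − 1 edges. Join o′ to each c ∈ A₃ by a bundle of k − 2(deg(c) − 1) edges. These edges have weight 0. For the v-th triple (a, b, c), add

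- two *high* edges ao′ and bc, of weight 6τ + v;
- two *low* edges ac and bo′, of weight −3τ + v.

There are k(3q + 1) edges on 3q + 2 vertices. Call a k-partition *proper* if every tree has exactly one high and one low edge, and they come from the same triple.

Such a tree uses every bundle but one. The omitted bundle can be any bundle on the cycle that its high and low edges close with the two stars. Each triple thus has two options:

- the pairs {ao′, bo′} and {bc, ac}, whose trees each omit oa or ob;
- the pairs {ao′, ac} and {bc, bo′}, whose trees both omit o′c.

Each bundle at o must be omitted exactly once, and the bundle o′c exactly 2(deg(c) − 1) times. So in a proper partition the triples taking the first option form a perfect matching. Conversely, a perfect matching prescribes omissions with these counts and gives a proper partition. In particular, if the graph has no k-partition at all, which (F2) detects, we may output a fixed negative instance.

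A proper partition has all ranges equal to 9τ. Conversely, suppose that all ranges are at least 9τ, or that all are equal. Every tree contains an edge of weight 0, at o. So its range is

- above 8τ if it has both high and low edges;
- in (6τ, 7τ] if it has a high edge and no low edge;
- below 3τ if it has no high edge.

All trees must be of the same kind, and therefore of the first. Each then has exactly one high and one low edge. The ranges sum to 9τk, so all equal 9τ, and the partition is proper. □

### 5.2 The problems solved for matrices by sorting

It remains to consider

- P25: min(u, Σ),
- P26: max(l, Σ),
- P27: min(δ, U),
- P28: min(δ, Σ).

Matrices correspond to multigraphs whose blocks have two vertices. The hardness proof for P25 in [9] uses one long cycle of bundles. We use many short ones.

Let ℋ be a family of nonempty subsets of {1, …, k − 1}. The graph Γ(ℋ) consists of the following blocks, glued at one vertex. The first block is a bundle with weights 1, …, k. For each f ∈ ℋ there is a cycle of |f| + 1 bundles:

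- for each v ∈ f, a bundle A_v with k − v *heavy* edges of weight v + 1 and v − 1 edges of weight 0;
- a bundle C with one heavy edge of weight k and |f| − 1 edges of weight 0.

**Lemma 9:**

(a) If a k-partition of Γ(ℋ) is numbered so that u₁ ≤ ⋯ ≤ u_k, then u_j ≥ j for all j, and {v : u_v > v} meets every member of ℋ.

(b) If X ⊆ {1, …, k − 1} meets every member of ℋ, there is a k-partition with u_j ≤ j + 1 for j ∈ X and u_j ≤ j for j ∉ X. In particular, a k-partition always exists.

**Proof:** (a) The first block gives u_j ≥ j. In the cycle of f, the tree containing the heavy edge of C omits some A_v. The heavy edges of A_v lie in k − v other trees. So k − v + 1 trees have maximum at least v + 1, that is, u_v > v.

(b) Tree j takes weight j from the first block. For each f choose x ∈ f∩X. Tree k omits A_x and takes the heavy edge of C. For v ∈ f − x, tree v omits A_v and takes a zero edge of C. All other trees omit C. The heavy edges of A_x go to trees x, …, k − 1, and those of each other A_v go to trees v + 1, …, k. The zero edges fill the remaining places. □

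**Theorem 5:** P25, P26 and P28 are strongly NP-hard for multigraphs whose blocks have at most three vertices. P27 is strongly NP-hard for multigraphs whose blocks have at most four vertices.

**Proof:** Let ℋ be the edge set of a graph. By Lemma 9, the optimum of P25 on Γ(ℋ) is k(k + 1)/2 plus the size of a minimum vertex cover. Negating the weights gives P26. Adding a pendant bundle of k zero edges makes δ_j = u_j, which gives P28.

For P27 we reduce from Monotone 3-Satisfiability [7], in which each clause has at most three literals, all positive or all negative. Name the variables 2, …, k − 1. Let ℋ⁺ be the family of positive clauses. Let ℋ⁻ be the family of negative clauses, with each variable v renamed k + 1 − v.

Glue Γ(ℋ⁺) and Γ(ℋ⁻) at a vertex, and negate the weights of the second graph. A tree then has range u⁺ + u⁻, where u⁺ and u⁻ are its maxima in the two graphs before negation. We claim that the formula is satisfiable if and only if all ranges can be made at most k + 2.

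Given a satisfying assignment, apply Lemma 9(b) to the true variables in ℋ⁺ and to the renamed false variables in ℋ⁻. Join tree j of the first partition to tree k + 1 − j of the second. At most one of the two bounds is raised, so the range is at most k + 2.

Conversely, suppose that all ranges are at most k + 2, and sort the two lists of maxima separately. If u⁺_v > v and u⁻_{k+1−v} > k + 1 − v, then at least k − v + 1 trees have u⁺ ≥ v + 1, and at least v trees have u⁻ ≥ k + 2 − v. Some tree would have both properties, and hence range at least k + 3. So the two inequalities never hold together. By Lemma 9(a), setting v true exactly when u⁺_v > v satisfies every clause. □

This completes the proof of Theorem 1.

## 6 Conclusions

Of the 28 problems shown polynomial for matrices in [6], exactly 23 remain polynomial for matroids, unless P = NP. Three of the other five become hard as soon as blocks with three vertices are allowed.

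The rule of spreading the heaviest and the lightest elements fails precisely on the parity and star obstructions. The loss is then the smaller of two gaps between consecutive weights.

Our result on P32 concerns graphic matroids and does not address the matrix case raised in [6]. We have not determined the complexity of P27 for blocks with at most three vertices, nor whether Theorem 2 extends to sets whose sizes are larger multiples of k.
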